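\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem,natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\cN}{\mathcal{U}}
\newcommand{\dto}{\overset{d}{\rightarrow}}

\begin{document}
\title{Sharp First-Step Conditions for Misspecification-Robust Inference on Local Average Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{kang} obtains misspecification-robust inference on a convex combination of local average treatment effects (LATEs) when, for every instrument, the propensity score error times the regression error is $o(N^{-1/2})$. We show that this product condition is not necessary with two or more instruments, and we find the condition that is. We assume a bounded outcome, overlap, conditional complier shares bounded away from zero, and black-box first steps with a common $L^2$ error bound $b$ for the regressions. Wherever the conditional LATEs differ, the regressions determine the propensity scores. An adjustment based on this fact needs no tuning and attains the local minimax rate at every law with atomless covariates that satisfies an interiority condition. If the differences between the $d$ conditional LATEs have a density bounded above and below near zero, locally uniform $\sqrt N$-normal inference is possible without any propensity learner if and only if $b=o(N^{-(d+1)/(4d)})$. For conditionally independent instruments and a known $b=o(N^{-1/4})$, we also give a confidence interval that is asymptotically valid however poor the propensity learner is, and whose length adapts to its accuracy.
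\medskip

\noindent\textbf{Keywords:} double/debiased machine learning, misspecification, multiple instruments, structure-agnostic lower bounds, adaptive confidence intervals.

\noindent\textbf{JEL Classification:} C14, C21, C26.
\end{abstract}

\section{Introduction}

Empirical studies often have several instruments for one binary treatment. If effects vary across individuals, each instrument identifies its own local average treatment effect \citep[LATE,][]{ia}. The moment conditions that impose a common coefficient then typically fail, and GMM estimates a pseudo-true value \citep{hi,lee}. \citet{kang} constructs Neyman orthogonal scores for such values. Theorem~4 of that paper gives double/debiased machine learning \citep[DML,][]{dml} inference for a convex combination of the LATEs. Three functions are fitted for each instrument: an outcome regression, a treatment regression and a propensity score. If $b$ bounds the $L^2$ error of the regressions and $a_j$ bounds that of the $j$th propensity score, the rate condition is
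\begin{equation}\label{eq:product}
b\,a_{\max}=o(N^{-1/2}),\qquad a_{\max}:=\max_j a_j .
\end{equation}

Product conditions are known to be unimprovable for the average treatment effect when only error bounds are available \citep{js}, so one might expect the same of \eqref{eq:product}. However, the first steps of different instruments cannot vary freely. At each covariate value, the two regressions for an instrument define a line whose slope is that instrument's conditional LATE. All these lines pass through one point, and the position of the point along each line is the propensity score. If two slopes differ, the lines locate the point. The heterogeneity that violates the over-identifying restrictions therefore carries information about the first step.

This paper determines exactly how far \eqref{eq:product} can be relaxed. We assume a bounded outcome, overlap, and conditional complier shares bounded away from zero. Let $\Lambda(X)$ be the range of the conditional LATEs across instruments, let $a_{\min}:=\min_ja_j$, and define
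\begin{equation}\label{eq:e}
\begin{aligned}
\omega(b)&:=\sup\big\{\|h\|:\ 0\le h(X)\le1,\ \|\Lambda h\|\le b\big\},\\
e&:=\min\{a_{\max},b\}+\min\{a_{\min},\omega(b)\}.
\end{aligned}
\end{equation}
The quantity $e$ takes the place of $a_{\max}$. It never exceeds $2a_{\max}$, and it can tend to zero when every propensity learner is inconsistent.

We obtain three main results. First, after an adjustment of the propensity scores, the estimator and standard error of \citet{kang} are valid whenever $be=o(N^{-1/2})$ and the variance is non-degenerate. The adjustment uses no knowledge of $a_j$, $b$ or $\Lambda$.

Second, no procedure does better. At every law with atomless covariates that satisfies an interiority condition, the local minimax rate is $N^{-1/2}+be$, and $be=o(N^{-1/2})$ is necessary for locally uniform asymptotic normality. Suppose there is no propensity learner, and the differences between the conditional LATEs have a density bounded above and below near zero. The requirement is then $b=o(N^{-3/8})$ with two instruments and $b=o(N^{-1/3})$ with three. The exponent decreases to $1/4$ as instruments are added. The least favourable laws include those with constant effects, where the model is correctly specified.

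Third, when the instruments are conditionally independent, the propensity error can be estimated from the data. Given a known bound $b=o(N^{-1/4})$, we obtain a confidence interval whose validity requires nothing of the propensity learner. Its length is of order $N^{-1/2}$ when that learner happens to be accurate. No interval has both properties when there is a single instrument.

Two lines of earlier work are close to ours. One studies the structure-agnostic model of \citet{bkw}, in which first steps are known only through error bounds. They and \citet{js} prove that first-order debiasing is rate optimal for many functionals. For the partially linear model, \citet{gycf}, \citet{gu} and \citet{hs} separate approximation error from stochastic error. The contribution of the latter can be reduced, but the product of approximation errors remains. Other improvements use a sparse linear outcome model \citep{aiw} or higher-order corrections \citep{msz,bjnw,et}. Our gain applies to errors of any origin and leaves the score unchanged. To our knowledge, its source, the restrictions linking the first steps of different instruments, has not been used in this literature. The tests of \citet{lmr} can refute a product condition but cannot confirm it. Our interval relies on an upper bound for the propensity error.

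The other line concerns multiple instruments. \citet{mtw} and \citet{ck} study the causal interpretation of the estimands, and the latter also give local asymptotic minimax bounds for convex combinations of Wald estimands. \citet{slt} use products of independent centred instruments to allow for invalid instruments. We use such products to measure first-step error. Plotting outcome means against treatment means is the visual instrumental variables device of \citet{angrist}.

Section~\ref{sec:model} describes the model and the restrictions on its first steps. Section~\ref{sec:upper} gives the estimator, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:ci} the adaptive interval. Section~\ref{sec:conc} concludes, and the proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2(P)$ norm with fitted functions held fixed, and $\En_N$ for the mean over an i.i.d.\ sample of size $N$. Positive constants $c,C$ may change from line to line. They depend only on the fixed constants in the assumptions, the number of instruments, the number of folds and the GMM weights. We write $x\asymp y$ if $cy\le x\le Cy$. Limits are taken along arbitrary sequences of laws satisfying the stated assumptions, so all asymptotic statements are uniform.

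\section{Multiple instruments and their first steps}\label{sec:model}

\subsection{The model and the robust score}

We observe $W=(Y,D,X,Z)$, with $D\in\{0,1\}$ and $Z\in\{0,1\}^d$ for a fixed $d\ge2$. Let
\[
\ell_j(z,X):=\E[Y\mid Z_j=z,X],\quad \nu_j(z,X):=\E[D\mid Z_j=z,X],\quad p_j(X):=\E[Z_j\mid X].
\]
Collect the regressions in the $\mathbb R^{4d}$-valued function $\beta:=(\ell_j(z,\cdot),\nu_j(z,\cdot))_{j,z}$. We usually omit the argument $X$. Define
\[
s_j:=\nu_j(1)-\nu_j(0),\qquad \vartheta_j:=\frac{\ell_j(1)-\ell_j(0)}{s_j},\qquad \Lambda:=\max_j\vartheta_j-\min_j\vartheta_j .
\]

\begin{assumption}[Model]\label{ass:model}
For a fixed $\epsilon\in(0,1/4)$, almost surely $Y\in[0,1]$, $p_j\in[\epsilon,1-\epsilon]$ and $s_j\ge\epsilon$ for every $j$.
\end{assumption}

Assumption~\ref{ass:model} is stronger than the corresponding parts of \citet[Assumption~5]{kang} in two respects. The outcome is bounded, and relevance holds conditionally on $X$.

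Let $\mathcal P$ be the set of laws that satisfy Assumption~\ref{ass:model} and the LATE conditions of that paper. These state that $D=D(Z)$ and $Y=Y(D)$, that $D(\cdot)$ is non-decreasing in each argument, and that $(Y(0),Y(1),D(\cdot)),Z_1,\dots,Z_d$ are mutually independent given $X$. Under them, $s_j$ is a conditional complier share and $\vartheta_j$ is a conditional LATE. Our lower bounds hold within $\mathcal P$. The upper bound in Section~\ref{sec:upper} does not use the LATE conditions.

Put $\tau_j^Y:=\E[s_j\vartheta_j]$, $\tau^D_j:=\E[s_j]$ and $\tau:=(\tau^Y,\tau^D)$. For a known diagonal weighting matrix with fixed entries $\varpi_j>0$, the GMM estimand is
\[
\theta_0=F(\tau):=\frac{\sum_j\varpi_j^{-1}\tau_j^D\tau_j^Y}{\sum_j\varpi_j^{-1}(\tau_j^D)^2}.
\]
The orthogonal score for $\tau^Y_j$ is
\[
\psi^Y_j(\beta,p_j):=\ell_j(1)-\ell_j(0)+\frac{Z_j\{Y-\ell_j(1)\}}{p_j}-\frac{(1-Z_j)\{Y-\ell_j(0)\}}{1-p_j},
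\]
and $\psi_j^D$ has $(D,\nu_j)$ in place of $(Y,\ell_j)$. Stack these scores in $\Psi$, and let
\[
\varphi:=\nabla F(\tau)'(\Psi-\tau),\qquad \sigma^2:=\E[\varphi^2].
\]
In the notation of \citet{kang}, $\varphi=-J_0^{-1}\psi^*$ is the normalized misspecification-robust score. Given cross-fitted scores $\widehat\Psi$, the estimator and variance estimator of that paper are
\begin{equation}\label{eq:est}
\widehat\tau:=\En_N\widehat\Psi,\qquad \check\theta:=F(\widehat\tau),\qquad \widehat\sigma^2:=\En_N\big[\{\nabla F(\widehat\tau)'(\widehat\Psi-\widehat\tau)\}^2\big].
\end{equation}

\subsection{Restrictions across instruments}

Let $r:=\E[D\mid X]$ and $g_j:=\ell_j(0)-\vartheta_j\nu_j(0)$. Averaging $\nu_j(Z_j)$ and $\ell_j(Z_j)$ over $Z_j$ given $X$ shows that
\begin{equation}\label{eq:lines}
r=\nu_j(0)+s_jp_j,\qquad \E[Y\mid X]=g_j+\vartheta_jr,\qquad j=1,\dots,d.
\end{equation}
The left-hand sides do not depend on $j$, which has two consequences. Given $\beta$, any one propensity score determines $r$, and hence all the other propensity scores. Moreover,
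\begin{equation}\label{eq:cross}
(\vartheta_j-\vartheta_{j'})\,r=g_{j'}-g_j,
\end{equation}
so $\beta$ alone determines every propensity score wherever $\Lambda>0$.

An error of size $h$ in $r$ violates \eqref{eq:cross} by $\Lambda h$ for some pair of instruments. Thus $\omega(b)$ in \eqref{eq:e} measures the largest error in $r$ that regressions of accuracy $b$ cannot detect. Rescaling $h$ gives
\begin{equation}\label{eq:scale}
\omega(Cb)\le C\omega(b)\qquad\text{for }C\ge1.
\end{equation}
Note that $\Lambda$ measures misspecification conditional on $X$. It can be positive when the unconditional LATEs agree, and zero when they do not.

\section{DML with reconciled propensity scores}\label{sec:upper}

\subsection{Implementation}

Split the sample into a fixed number $K\ge2$ of folds $I_k$ of equal size. For each $k$, let $\widehat\beta$ and $\widehat p_j$ be fitted outside $I_k$. We suppress the fold index.

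\begin{definition}[Reconciled DML]\label{def:est}
Carry out steps (a)--(c) in each fold.
\begin{enumerate}[label=(\alph*)]
\item Put $\widehat s_j:=\max\{\widehat\nu_j(1)-\widehat\nu_j(0),\epsilon\}$, and compute $\widehat\vartheta_j$, $\widehat g_j$ and $\widehat\Lambda$ from $\widehat\beta$ and $\widehat s_j$.
\item For $v=1,\dots,d$, put $\widehat r_v:=\widehat\nu_v(0)+\widehat s_v\widehat p_v$. At each $x$, let $j_+$ maximize and $j_-$ minimize $\widehat\vartheta_j(x)$. Let $\widehat r_0$ be $(\widehat g_{j_-}-\widehat g_{j_+})/\widehat\Lambda$ truncated to $[0,1]$, with $\widehat r_0:=1/2$ where $\widehat\Lambda=0$.
\item For $v=0,\dots,d$, let $\widehat p_j^{(v)}$ be $\{\widehat r_v-\widehat\nu_j(0)\}/\widehat s_j$ truncated to $[\epsilon,1-\epsilon]$. Let $\widetilde p_j$ be the candidate that minimizes $\sum_{i\in I_k}\{Z_{ij}-\widehat p_j^{(v)}(X_i)\}^2$.
\item Compute \eqref{eq:est} with the first steps $\widehat\beta$ and $\widetilde p_1,\dots,\widetilde p_d$.
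\end{enumerate}
\end{definition}

The original fit is among the candidates, because $\widehat p_j^{(j)}=\widehat p_j$. Step (c) is ordinary hold-out selection \citep[e.g.,][]{wegkamp}. There are only $d+1$ candidates, so the estimation fold can also serve as the hold-out sample. From now on, $\check\theta$ and $\widehat\sigma$ refer to Definition~\ref{def:est}.

\subsection{Asymptotic distribution}

\begin{assumption}[First steps]\label{ass:rates}
The components of $\widehat\beta$ take values in $[0,1]$, and each $\widehat p_j$ takes values in $[\epsilon,1-\epsilon]$. With probability tending to one, $\|\widehat\beta-\beta\|\le b$ and $\|\widehat p_j-p_j\|\le a_j$ for all $j$ and all folds. The deterministic sequences $a_j$ and $b$ satisfy $a_j\in[0,1]$ and $N^{-1/2}\le b\to0$.
\end{assumption}

The choice $a_j=1$ places no restriction on the accuracy of $\widehat p_j$, which may then be the constant $1/2$.

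\begin{theorem}[DML inference under a weaker rate condition]\label{thm:upper}
Under Assumptions~\ref{ass:model} and \ref{ass:rates},
\[
\check\theta-\theta_0=\En_N\varphi+O_P(be)+o_P(N^{-1/2}).
\]
If also $\sigma$ is bounded away from zero and
\begin{equation}\label{eq:new}
be=o(N^{-1/2}),
\end{equation}
then $\widehat\sigma-\sigma=o_P(1)$ and $\sqrt N(\check\theta-\theta_0)/\widehat\sigma\dto\mathcal N(0,1)$.
\end{theorem}

The asymptotic variance is that of \citet[Theorem~4]{kang}. Since $e\le b+a_{\min}$, only the best propensity learner matters when $b=o(N^{-1/4})$. If in addition $\Lambda$ is bounded away from zero, then $e\le Cb$ and no propensity learner is needed.

\begin{remark}[The adjustment is needed]
For any fitted propensity score $q$, conditioning on $X$ gives the familiar identity
\begin{equation}\label{eq:bias}
\E[\psi_j^Y(\widehat\beta,q)]-\tau_j^Y=\E\Big[(q-p_j)\Big\{\frac{\widehat\ell_j(1)-\ell_j(1)}{q}+\frac{\widehat\ell_j(0)-\ell_j(0)}{1-q}\Big\}\Big],
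\end{equation}
and likewise for $\psi^D_j$. Suppose $\ell_j$ and $p_j$ stay away from the ends of their ranges, and take $\widehat\nu_j=\nu_j$, $\widehat\ell_j=\ell_j+cb$ and $\widehat p_j=p_j+ca_j$. Without reconciliation, $\widehat\tau^D$ is unbiased, while each $\widehat\tau_j^Y$ has bias at least $4c^2a_jb$. The error of the unadjusted estimator is then of order $b\,a_{\max}$ whenever this dominates $N^{-1/2}$.
\end{remark}

\section{Lower bounds}\label{sec:lower}

\subsection{The local minimax rate}

We now show that \eqref{eq:new} cannot be weakened. The bound holds around each law of the following kind, whatever the distribution of $\Lambda$.

\begin{definition}[Regular law]\label{def:reg}
A law $P^\circ\in\mathcal P$ is regular if:
\begin{enumerate}[label=(\alph*)]
\item $X$ has no atoms, and $p_j^\circ\in[2\epsilon,1-2\epsilon]$ for every $j$;
\item there is a probability measure $\lambda$ on $[0,1]$, with variance at least $\epsilon$, such that
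\[
\Pr\{Y(0)\in dy_0,\ Y(1)\in dy_1,\ D(\cdot)=t\mid X\}\ge\epsilon\,\lambda(dy_0)\lambda(dy_1)
\]
for the never-taker type $t\equiv0$, the always-taker type $t_0\equiv1$, and each type $t_j(z)=z_j$.
\end{enumerate}
\end{definition}

Other compliance types may be present in any proportion. Quantities computed under $P^\circ$ carry a superscript $\circ$. Fix a sufficiently small constant $\sigma_0>0$, and define
\[
\cN:=\big\{P\in\mathcal P:\ P_X=P_X^\circ,\ \ \|\beta-\beta^\circ\|\le b,\ \ \|p_j-p_j^\circ\|\le a_j\text{ for all }j,\ \ \sigma\ge\sigma_0\big\}.
\]
Learners that return $(\beta^\circ,p^\circ)$ meet the error bounds of Assumption~\ref{ass:rates} at every $P\in\cN$. We say that a law has \emph{constant effects} if $\E[Y-\theta D\mid Z,X]$ does not depend on $Z$ for some number $\theta$. Let $\cN_0$ consist of the laws in $\cN$ that have the same $s_j$ and $\vartheta_j$ as $P^\circ$, and that have constant effects if $P^\circ$ does.

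\begin{theorem}[Necessity of the rate condition]\label{thm:lower}
Let $P^\circ$ be regular, $b\in[N^{-1/2},1]$ and $a_j\in[0,1]$, and compute $e$ under $P^\circ$. The value of $e$ under any $P\in\cN$ is within a constant factor of this one. The following statements hold even for procedures that know $P^\circ$, $b$ and the $a_j$.
\begin{enumerate}[label=(\roman*)]
\item Every estimator $\widehat\theta$ satisfies
\[
\sup_{P\in\cN}\Pr\nolimits_P\big\{|\widehat\theta-\theta_0(P)|\ge c(N^{-1/2}+be)\big\}\ge1/4 .
\]
\item If $\sqrt N\{\widehat\theta-\theta_0(P)\}/\sigma_N(P)\dto\mathcal N(0,1)$ uniformly over $\cN$, for some uniformly bounded $\sigma_N(P)>0$, then \eqref{eq:new} holds.
\item Every confidence interval with coverage at least $1-\alpha$ on $\cN$ satisfies
\[
\sup_{P\in\cN_0}\Pr\nolimits_P\{\mathrm{length}\ge c\,be\}\ge1-2\alpha .
\]
\end{enumerate}
\end{theorem}

For $b\to0$, Theorems~\ref{thm:upper} and \ref{thm:lower} show that the minimax rate over $\cN$ is $N^{-1/2}+be$. They also show that \eqref{eq:new} is necessary and sufficient for uniform asymptotic normality. In particular, the condition of \citet{kang} is sharp when $a_{\max}\le b$, since then $e\asymp a_{\max}$.

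The proof attaches independent hidden labels to small covariate cells, as in \citet{rr}, \citet{rtlv} and \citet{bkw}. The new difficulty is that a perturbation of the propensity scores much larger than $b$ must move all of them together, because of \eqref{eq:lines}. Averaging over the labels then creates observable interactions of every order among the instruments. We cancel their effect on the outcome exactly, using $d+1$ labels and a polynomial differentiation formula. Every law in the construction satisfies the LATE conditions.

\subsection{Examples}

\begin{corollary}[Explicit rates]\label{cor:rates}
Let $a_1=\dots=a_d=a$ and $b\le1$.
\begin{enumerate}[label=(\alph*)]
\item If $\Pr(\Lambda=0)$ is bounded away from zero, then $be\asymp ab$.
\item If $\Lambda\asymp\rho$ almost surely, where $\rho>0$ may depend on $N$, then $be\asymp b\min\{a,b/\rho\}$.
\item If $\Pr(\Lambda\le t)\asymp t^\gamma$ for $t\in(0,1]$ and a fixed $\gamma>0$, then $be\asymp b\min\{a,b^{\gamma/(\gamma+2)}\}$.
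\end{enumerate}
\end{corollary}

\begin{example}[Crossing conditional LATEs]
Suppose that $(\vartheta_j-\vartheta_1)_{j=2}^d$ has a density on $\mathbb R^{d-1}$ that is bounded above and below near the origin. Then part (c) applies with $\gamma=d-1$. With no propensity learner ($a=1$), the minimax rate at a regular law is $N^{-1/2}+b^{2d/(d+1)}$, and \eqref{eq:new} becomes
\[
b=o\big(N^{-\frac14-\frac1{4d}}\big).
\]
For a concrete case, take $X$ uniform on $[-1,1]^d$, let the $Z_j$ be fair coins, and make the $d+2$ types of Definition~\ref{def:reg} equally likely. Let the potential outcomes be independent Bernoulli variables with mean $1/2$, except that $Y(1)$ has mean $1/2+X_j/4$ for type $t_j$, $j\ge1$. Then $\vartheta_j=X_j/4$, and the law is regular for $\epsilon\le1/(2d+4)$.
\end{example}

Constant effects fall under part (a). The product rate there is the cost of robustness to misspecification, because a researcher who imposes constant effects can generally avoid it.

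\begin{proposition}[Imposing constant effects]\label{prop:const}
Suppose that Assumptions~\ref{ass:model} and \ref{ass:rates} hold, effects are constant, and $|\E[s_1^2p_1(1-p_1)-s_2^2p_2(1-p_2)]|$ is bounded away from zero. With the cross-fitted instrument $A:=\widehat\nu_1(Z_1)-\widehat\nu_2(Z_2)$,
\[
\frac{\En_N[A\{Y-\widehat\ell_1(0)\}]}{\En_N[A\{D-\widehat\nu_1(0)\}]}-\theta_0=O_P(N^{-1/2}+b^2).
\]
\end{proposition}

For instance, take $b=N^{-1/3}$, $a_j=N^{-1/12}$ and a regular $P^\circ$ that satisfies these conditions. The estimator in Proposition~\ref{prop:const} is $\sqrt N$-consistent uniformly over $\cN_0$. By Theorem~\ref{thm:lower}(iii), an interval that is also valid under misspecification has length of order at least $N^{-5/12}$ at some of those same correctly specified laws.

\section{Inference without a condition on the propensity learner}\label{sec:ci}

Where $\Lambda=0$, the regressions cannot correct an error in $r$. Nevertheless, \eqref{eq:lines} forces that error to appear in every propensity score with the same sign. It therefore makes the residuals of conditionally independent instruments correlated, and the correlation reveals its size.

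In each fold, put $R_j:=\widehat s_j(Z_j-\widetilde p_j)$ and $\widetilde r_j:=\widehat\nu_j(0)+\widehat s_j\widetilde p_j$. Define
\[
T:=\En_N\sum_{j<j'}\big\{2R_jR_{j'}+(\widetilde r_j-\widetilde r_{j'})^2\big\},\qquad T_+:=\max\{T,0\}.
\]
The first term is a weighted version of the generalised covariance measure of \citet{sp}. They assume accurate regressions and test conditional independence. We assume conditional independence and measure accuracy. As in bias-aware inference \citep{ak}, we widen the Wald interval by a bound on the bias:
\[
\mathrm{CI}_N:=\Big[\check\theta\pm\Big\{\Phi^{-1}(1-\alpha/2)\frac{\widehat\sigma}{\sqrt N}+B_N\sqrt{T_+}\Big\}\Big].
\]

\begin{theorem}[Adaptive confidence interval]\label{thm:ci}
Suppose that Assumptions~\ref{ass:model} and \ref{ass:rates} hold, the instruments are pairwise independent given $X$, and $\sigma$ is bounded away from zero. Let $B_N$ be a known sequence with $b=o(B_N)$ and $B_N=o(N^{-1/4})$. Then, for arbitrary and unknown $a_j\in[0,1]$,
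\[
\liminf_{N\to\infty}\Pr(\theta_0\in\mathrm{CI}_N)\ge1-\alpha,\qquad B_N\sqrt{T_+}=O_P(B_Ne)+o_P(N^{-1/2}).
\]
\end{theorem}

The length of $\mathrm{CI}_N$ is $O_P(N^{-1/2}+B_Ne)$. This matches the rate in Theorem~\ref{thm:lower} up to the factor $B_N/b$, which may diverge arbitrarily slowly if $b$ is known. If $B_Ne=o(N^{-1/2})$, the added term is negligible and we recover the usual robust interval. Theorem~\ref{thm:ci} puts no condition on $\Lambda$.

\begin{remark}[A second instrument is needed]\label{rem:one}
Let $d=1$, $a_1=1$ and $P^\circ$ be regular. Any interval with coverage $1-\alpha$ on $\cN$ has length at least $cb$ with probability at least $1-2\alpha$ under $P^\circ$ itself, where the fitted first steps are exact. This follows from the usual mixture argument, which we give in Appendix~\ref{app:ci}.
\end{remark}

\section{Conclusion}\label{sec:conc}

With several binary instruments, the outcome and treatment regressions contain information about the propensity scores. Under Assumptions~\ref{ass:model} and \ref{ass:rates}, this reduces the rate condition for misspecification-robust DML from $b\,a_{\max}=o(N^{-1/2})$ to $be=o(N^{-1/2})$. At regular laws, no further reduction is possible from error bounds alone. The gain grows with the disagreement among the conditional LATEs. With conditionally independent instruments and a known $o(N^{-1/4})$ bound on the regression error, the remaining propensity error can be estimated and included in the confidence interval. We have used one error bound for all the regressions, and we leave the case of instrument-specific bounds open.

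\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

When treating fold $k$, we condition on the observations outside $I_k$. We work on the event, determined by those observations, that the error bounds of Assumption~\ref{ass:rates} hold for that fold. Write $\delta(x):=|\widehat\beta(x)-\beta(x)|$, so that $\|\delta\|\le b$.

\begin{lemma}\label{lem:cand}
For every $j$, $\min_v\|\widehat p_j^{(v)}-p_j\|\le Ce$.
\end{lemma}

\begin{proof}
The quantities $\widehat s_j,\widehat\vartheta_j,\widehat g_j,\widehat\Lambda$ are Lipschitz functions of $\widehat\beta\in[0,1]^{4d}$, and they equal their population values when $\widehat\beta=\beta$. Each therefore has error at most $C\delta$. Truncation to an interval containing the true value cannot increase an error. Hence \eqref{eq:lines} gives
\[
|\widehat p_j^{(v)}-p_j|\le C(|\widehat r_v-r|+\delta)\quad(v\ge0),\qquad |\widehat r_v-r|\le|\widehat p_v-p_v|+C\delta\quad(v\ge1).
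\]
Applying \eqref{eq:cross} to $(j_+,j_-)$ gives $|\widehat\Lambda r-(\widehat g_{j_-}-\widehat g_{j_+})|\le C\delta$, so $\widehat\Lambda|\widehat r_0-r|\le C\delta$. Since $|\widehat r_0-r|\le1$ and $|\widehat\Lambda-\Lambda|\le C\delta$, it follows that $\Lambda|\widehat r_0-r|\le C\delta$. By \eqref{eq:e} and \eqref{eq:scale}, $\|\widehat r_0-r\|\le\omega(Cb)\le C\omega(b)$.

Finally, $\widehat p_j^{(j)}=\widehat p_j$. The smallest error is therefore at most
\[
\min\big\{a_{\max},\ Cb+C\min\{a_{\min},\omega(b)\}\big\}\le Ce.\qedhere
\]
\end{proof}

Let $\widetilde e$ be the largest value of $\|\widetilde p_j-p_j\|$ over instruments and folds. This quantity is random.

\begin{lemma}\label{lem:exp}
Under Assumptions~\ref{ass:model} and \ref{ass:rates}:
\begin{enumerate}[label=(\alph*)]
\item $\widetilde e=O_P(e+N^{-1/2})$;
\item $\check\theta-\theta_0=\En_N\varphi+O_P(1)\,b(\widetilde e+N^{-1/2})$;
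\item $\widehat\sigma-\sigma=O_P(1)(b+\widetilde e)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\En_k$ denote the mean over $I_k$. Consider a family of at most $C$ functions determined by the observations outside $I_k$. The Chebyshev and Markov inequalities and a union bound give a single variable $\chi=O_P(1)$ such that
\begin{equation}\label{eq:finite}
|\En_kf-\E f|\le\chi N^{-1/2}\|f\|,\qquad \En_kf^2\le\chi^2\|f\|^2
\end{equation}
for every $f$ in the family. These bounds thus apply to a member selected using $I_k$.

(a) For a candidate $q$, the function $(Z_j-q)^2-(Z_j-p_j)^2$ has mean $\|q-p_j\|^2$ and norm at most $2\|q-p_j\|$. Let $x$ be the error of the selected candidate and $y$ that of the best one. By \eqref{eq:finite}, $x^2-y^2\le2\chi N^{-1/2}(x+y)$, so $x\le y+2\chi N^{-1/2}$. Now apply Lemma~\ref{lem:cand}.

(b) By \eqref{eq:bias} and the Cauchy--Schwarz inequality, a score evaluated at $(\widehat\beta,q)$ has bias at most $Cb\|q-p_j\|$. Its $L^2$ distance from the true score is at most $C(b+\|q-p_j\|)$. Applying \eqref{eq:finite} to these differences, and using $N^{-1/2}\le b$,
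\[
\widehat\tau-\tau=\En_N(\Psi-\tau)+O_P(1)\,b(\widetilde e+N^{-1/2}).
\]
Thus $|\widehat\tau-\tau|=O_P(1)(N^{-1/2}+b\widetilde e)=O_P(b)$. Because $\tau_j^D\ge\epsilon$, the function $F$ has bounded first and second derivatives near $\tau$. The quadratic term in its Taylor expansion is $O_P(1)\,b(\widetilde e+N^{-1/2})$, which proves (b).

(c) By \eqref{eq:finite}, the empirical $L^2$ norm of $\widehat\Psi-\Psi$ is $O_P(1)(b+\widetilde e)$. Together with $|\widehat\tau-\tau|=O_P(b)$, the triangle inequality gives the same bound for $\widehat\sigma-(\En_N\varphi^2)^{1/2}$. Since $\varphi$ is bounded, $\operatorname{Var}(\varphi^2)\le C\sigma^2$, and so $(\En_N\varphi^2)^{1/2}-\sigma=O_P(N^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The expansion follows from parts (a) and (b) of Lemma~\ref{lem:exp}, because $b\to0$. Condition \eqref{eq:new} and $b\ge N^{-1/2}$ imply $e\to0$, so part (c) gives $\widehat\sigma-\sigma=o_P(1)$. Lyapunov's central limit theorem applies to the bounded variable $\varphi$.
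\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
For $P\in\cN$, the Lipschitz property used in Lemma~\ref{lem:cand} gives $\|\Lambda-\Lambda^\circ\|\le Cb$. Hence $\|\Lambda h\|$ and $\|\Lambda^\circ h\|$ differ by at most $Cb$ whenever $0\le h\le1$. By \eqref{eq:scale}, the values of $\omega(b)$ under $P$ and $P^\circ$ are within a constant factor, and so are the values of $e$.

In Steps 1 and 2 we fix $X=x$ and omit it from the notation.

\medskip\noindent\emph{Step 1: perturbations that preserve the LATE conditions.}
Let $\pi_p(z):=\prod_jp_j^{z_j}(1-p_j)^{1-z_j}$. Write $Q_1^\circ(dy\mid z)$ and $Q_0^\circ(dy\mid z)$ for the probabilities of $\{Y\in dy,D=1\}$ and $\{Y\in dy,D=0\}$ given $Z=z$ under $P^\circ$. With $\bar y$ the mean of $\lambda$, put
\[
\kappa(dy):=\frac{y-\bar y}{\operatorname{Var}(\lambda)}\,\lambda(dy).
\]
This signed measure has mass zero and first moment one, and $|d\kappa/d\lambda|\le1/\epsilon$.

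For affine functions $L^D,L^Y$ of $z$, let $\mathsf K[p,L^D,L^Y]$ be the law of $(Y,D,Z)$ in which $Z\sim\pi_p$ and
\begin{equation}\label{eq:kernel}
Q_1=Q_1^\circ+L^D(z)\lambda+L^Y(z)\kappa,\qquad Q_0=Q_0^\circ-L^D(z)\lambda .
\end{equation}
This adds $L^D(z)$ to $\E[D\mid Z=z]$ and $L^Y(z)$ to $\E[Y\mid Z=z]$.

To generate \eqref{eq:kernel} from potential outcomes, write $L^D=\sum_{j=0}^dc^D_jt_j$ and $L^Y=\sum_{j=0}^dc^Y_jt_j$. Add $\lambda\otimes(c_j^D\lambda+c_j^Y\kappa)$ to the sub-distribution of $(Y(0),Y(1))$ on type $t_j$. Subtract $(\sum_jc^D_j)\,\lambda\otimes\lambda$ from that on the never-takers. Total mass is preserved. If the coefficients are smaller in absolute value than a suitable constant, Definition~\ref{def:reg}(b) continues to hold with $\epsilon/2$ on its right-hand side. We thus obtain a probability law on monotone types. Drawing $Z\sim\pi_p$ independently yields \eqref{eq:kernel}, and the LATE conditions hold.

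Any law built in this way that satisfies Assumption~\ref{ass:model} also has $\sigma\ge\sigma_0$. Indeed, for fixed $(D,Z,X)$, the function $\varphi$ is affine in $Y$ with slope
\[
S=\sum_j\frac{\partial F}{\partial\tau_j^Y}\,\frac{Z_j-p_j}{p_j(1-p_j)},\qquad\text{where }\frac{\partial F}{\partial\tau_j^Y}\ge c.
\]
The always-takers ensure $Q_1\ge(\epsilon/2)\lambda$, so $\sigma^2\ge(\epsilon^2/2)\E[S^2]\ge c$ by conditional independence of the instruments.

\medskip\noindent\emph{Step 2: two families with the same average.}
For a function $f$ of $Z\sim\pi_p$, call $\E[f\mid Z_j=1]-\E[f\mid Z_j=0]$ its $j$th contrast. If $f$ has mean $m$ and contrasts $m_j$, then
\begin{equation}\label{eq:marg}
\E[f\mid Z_j=z]=m+m_j(z-p_j).
\end{equation}
Adding $c_0+\sum_jc_j(z_j-p_j)$ to $f$ raises its mean by $c_0$ and its contrasts by $c_j$. Any prescribed mean and contrasts can therefore be reached by adding a unique affine function.

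Take $u\in[0,\infty)^d$ and $h,\zeta\ge0$, all small, to be chosen in Step 3. For $\xi\in\{0,\dots,d\}$, put $p^\xi:=p^\circ+\xi u$. Define affine functions $L^D_\xi$ and $L^Y_\xi$ by requiring that, under $\pi_{p^\xi}$:
\begin{itemize}
\item $\E^\circ[D\mid Z]+L^D_\xi(Z)$ has mean $r^\circ+\xi h$ and contrasts $s_j^\circ$;
\item $\E^\circ[Y\mid Z]+L^Y_\xi(Z)$ has mean $\E^\circ[Y]+\xi\vartheta_1^\circ h$ and contrasts $s_j^\circ\vartheta^\circ_j$.
\end{itemize}
Means and contrasts are Lipschitz in $p$, so the coefficients of these functions are at most $C(|u|+h)$ in absolute value.

By Lagrange interpolation, there are numbers $w_0,\dots,w_d$, depending only on $d$, such that $\sum_\xi w_\xi q(\xi)=q'(0)$ for every polynomial $q$ of degree at most $d$. Applying this to $q(t)=\pi_{p^\circ+tu}(z)$ gives
\[
\sum_{\xi=0}^dw_\xi\pi_{p^\xi}(z)=\pi_{p^\circ}(z)H(z),\qquad H(z):=\sum_ju_j\frac{z_j-p_j^\circ}{p_j^\circ(1-p_j^\circ)} .
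\]
The affine functions $G_\xi(z):=\zeta\,[1\{\xi=0\}H(z)-w_\xi]$ therefore satisfy $\sum_\xi\pi_{p^\xi}(z)G_\xi(z)=0$ for every $z$. For $\iota\in\{0,1\}$, set
\[
\mathsf K_\xi^\iota:=\mathsf K[p^\xi,\ L_\xi^D,\ L_\xi^Y+\iota G_\xi].
\]
Since \eqref{eq:kernel} is affine in $L^Y$,
\begin{equation}\label{eq:match}
\sum_{\xi=0}^d\mathsf K^0_\xi=\sum_{\xi=0}^d\mathsf K^1_\xi .
\end{equation}
By \eqref{eq:marg}, the first steps under $\mathsf K_\xi^\iota$ satisfy
\begin{equation}\label{eq:dev}
\begin{gathered}
p_j-p_j^\circ=\xi u_j,\qquad \nu_j(z)-\nu_j^\circ(z)=\xi(h-s_j^\circ u_j),\\
|\ell_j(z)-\ell_j^\circ(z)|\le\xi\,|\vartheta_1^\circ h-\vartheta_j^\circ s_j^\circ u_j|+C\zeta .
\end{gathered}
\end{equation}
The contrasts are
\begin{equation}\label{eq:shift}
s_j=s_j^\circ,\qquad s_j\vartheta_j=s_j^\circ\vartheta_j^\circ+\iota\,1\{\xi=0\}\frac{\zeta u_j}{p_j^\circ(1-p_j^\circ)} .
\end{equation}
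If $P^\circ$ has constant effects with coefficient $\theta$, then $\vartheta_j^\circ=\theta$, and uniqueness gives $L^Y_\xi=\theta L^D_\xi$. In that case $\mathsf K^0_\xi$ also has constant effects with coefficient $\theta$.

\medskip\noindent\emph{Step 3: the size of the perturbation.}
We now choose $u$, $h$ and $\zeta$ as functions of $x$. Write $e=e_1+e_2$, with $e_1:=\min\{a_{\max},b\}$ and $e_2:=\min\{a_{\min},\omega(b)\}$. Let $\eta>0$ be a small constant.

Suppose $e_2\le e_1$. Choose $j^*$ with $a_{j^*}=a_{\max}$, and take
\[
u_{j^*}=\eta e_1,\qquad u_j=0\ \ (j\ne j^*),\qquad h=0,\qquad \zeta=\eta b.
\]

Suppose instead that $e_2>e_1$. Since $e_2\le a_{\max}$, we then have $e_1=b<e_2$. By the definition of $\omega$ and rescaling, there is a function $h_0$ with $0\le h_0\le1$, $\|\Lambda^\circ h_0\|\le b$ and $\|h_0\|=e_2/2$. Take
\[
h=\eta h_0,\qquad u_j=h/s_j^\circ,\qquad \zeta=\eta h_0\,b/e_2 .
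\]
In \eqref{eq:dev}, the deviation of $\nu_j$ then vanishes, and that of $\ell_j$ is at most $d\Lambda^\circ h+C\zeta$.

In both cases $|u|$, $h$ and $\zeta$ are at most $C\eta$ everywhere. The deviations in \eqref{eq:dev}, maximized over $\xi$, have $L^2$ norm at most $C\eta a_j$ for $p_j$ and at most $C\eta b$ for $\beta$. Moreover,
\begin{equation}\label{eq:sep}
\E\Big[\zeta\sum_ju_j\Big]\ge\eta^2be/8 .
\end{equation}
Fix $\eta$ small enough that Step 1 applies, $p^\xi\in[\epsilon,1-\epsilon]^d$, and these norms are at most $a_j$ and $b$.

\medskip\noindent\emph{Step 4: hidden labels.}
Since $X$ has no atoms, its space can be partitioned into $M$ cells of probability $1/M$. Give the cells independent labels, uniform on $\{0,\dots,d\}$, and let $\xi(x)$ be the label of the cell containing $x$. Let $P^\iota_\xi$ have marginal $P_X^\circ$ and conditional law $\mathsf K^\iota_{\xi(x)}$. For every labelling, Steps 1--3 show that $P^1_\xi\in\cN$, $P^0_\xi\in\cN_0$ and $\theta_0(P^0_\xi)=\theta^\circ:=\theta_0(P^\circ)$.

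The vector $\tau^D$ is the same under all these laws, and $F$ is linear in $\tau^Y$ with coefficients at least $c$. By \eqref{eq:shift},
\[
\theta_0(P^1_\xi)-\theta^\circ\ge c\,\E\Big[1\{\xi(X)=0\}\,\zeta\sum_ju_j\Big].
\]
As a function of the labels, the right-hand side has mean at least $c\,be$ by \eqref{eq:sep}, and variance at most $C/M$. Hence there is $c_*>0$ such that $\theta_0(P^1_\xi)\ge\theta^\circ+c_*be$ with probability tending to one as $M\to\infty$.

If $X_1,\dots,X_N$ lie in distinct cells, their labels are independent. By \eqref{eq:match}, the two mixture distributions of the sample then agree conditionally on the covariates. Their total variation distance is thus at most $N^2/M$.

Let $M\to\infty$ with $N$ fixed, and average over the labellings. For every event $E$ and every $\varrho>0$, we obtain laws $P^0\in\cN_0$ and $P^1\in\cN$ such that
\begin{equation}\label{eq:star}
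\theta_0(P^0)=\theta^\circ,\qquad\theta_0(P^1)\ge\theta^\circ+c_*be,\qquad \Pr\nolimits_{P^1}(E)\ge\Pr\nolimits_{P^0}(E)-\varrho .
\end{equation}

\medskip\noindent\emph{Step 5: the three claims.}
For (i), use \eqref{eq:star} with $E=\{\widehat\theta\le\theta^\circ+c_*be/2\}$ and $\varrho=1/4$. Under one of the two laws, the error is at least $c_*be/2$ with probability at least $1/4$.

For the term $N^{-1/2}$, compare $P^\circ$ with the law whose conditional distribution is $\mathsf K[p^\circ,0,t(z_1-p_1^\circ)]$, where $t=\eta N^{-1/2}\le\eta b$. This law lies in $\cN$, and its estimand exceeds $\theta^\circ$ by at least $ct$. Its likelihood ratio with respect to $P^\circ$ is within $t/\epsilon^2$ of one. The $\chi^2$ divergence between the two sample distributions is therefore at most $\exp(\eta^2/\epsilon^4)-1$. For small $\eta$, their total variation distance is at most $1/2$. Under one of the two laws, the error is then at least $ct/2$ with probability at least $1/4$. Taking the larger of the two bounds proves (i).

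For (ii), use \eqref{eq:star} with $E=\{\widehat\theta\le\theta^\circ\}$ and $\varrho=1/N$. If $\bar\sigma$ bounds $\sigma_N(P)$, uniform convergence gives $\Phi(-c_*\sqrt N\,be/\bar\sigma)\ge1/2-o(1)$. Hence $\sqrt N\,be\to0$.

For (iii), let $E$ be the event that the interval lies entirely below $\theta^\circ+c_*be$. Coverage under $P^1$ and \eqref{eq:star} give $\Pr_{P^0}(E)\le\alpha+\varrho$. Under $P^0$, the interval also contains $\theta^\circ$ with probability at least $1-\alpha$. Its length is therefore at least $c_*be$ with probability at least $1-2\alpha-\varrho$. Let $\varrho\to0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rates}}

\begin{proof}
Since $\Lambda\le2/\epsilon$, a constant $h$ shows that $\omega(b)\ge\epsilon b/2$. Hence $e\asymp\min\{a,\omega(b)\}$.

In (a), the choice $h=1\{\Lambda=0\}$ gives $\omega(b)\asymp1$. In (b), $\|\Lambda h\|\asymp\rho\|h\|$, so $\omega(b)\asymp\min\{1,b/\rho\}$. In (c), put $t=b^{2/(\gamma+2)}$. Every feasible $h$ satisfies
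\[
\|h\|^2\le\Pr(\Lambda\le t)+b^2/t^2\le Ct^\gamma .
\]
Conversely, $h=c\,1\{\Lambda\le t\}$ is feasible for small $c$, because $t^{1+\gamma/2}=b$, and it has $\|h\|^2\asymp t^\gamma$. Thus $\omega(b)\asymp b^{\gamma/(\gamma+2)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:const}}

\begin{proof}
Under constant effects, $\vartheta_j=\theta_0$ for every $j$, and $\E[Y-\theta_0D\mid Z,X]=\ell_1(0)-\theta_0\nu_1(0)$. Put $U:=Y-\widehat\ell_1(0)-\theta_0\{D-\widehat\nu_1(0)\}$. Then $\E[U\mid Z,X]$ is a function of $X$ alone, bounded in absolute value by $C\delta$. By \eqref{eq:lines}, also $|\E[A\mid X]|\le C\delta$. Hence $|\E[AU]|\le Cb^2$, and \eqref{eq:finite} gives $\En_N[AU]=O_P(N^{-1/2}+b^2)$.

For the denominator, note that $\nu_1(Z_1)-\nu_2(Z_2)$ has mean zero given $X$, and that
\[
\E[\nu_j(Z_j)D\mid X]=\E[\nu_j(Z_j)^2\mid X]=r^2+s_j^2p_j(1-p_j).
\]
The denominator therefore equals $\E[s_1^2p_1(1-p_1)-s_2^2p_2(1-p_2)]+O_P(b)$, and the result follows.
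\end{proof}

\subsection{Proofs of Theorem~\ref{thm:ci} and Remark~\ref{rem:one}}\label{app:ci}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
Fix a fold and one of the $(d+1)^d$ possible choices of $(\widetilde p_j)_j$. Put $h_j:=\E[R_j\mid X]=\widehat s_j(p_j-\widetilde p_j)$ and $V:=\sum_j\|h_j\|^2$. Since $\widehat s_j\in[\epsilon,1]$, we have $V\asymp\max_j\|\widetilde p_j-p_j\|^2$.

Conditional independence gives $\E[R_jR_{j'}\mid X]=h_jh_{j'}$ for $j\ne j'$. By \eqref{eq:lines}, $|h_j+\widetilde r_j-r|\le C\delta$, so $\widetilde r_j-\widetilde r_{j'}$ is within $C\delta$ of $h_{j'}-h_j$. We also have the identity
\[
\sum_{j<j'}\{2h_jh_{j'}+(h_j-h_{j'})^2\}=(d-1)\sum_jh_j^2 .
\]
The expectation of the summand in $T$ therefore differs from $(d-1)V$ by at most $C(b\sqrt V+b^2)\le V/2+Cb^2$.

The summand is bounded. Apply \eqref{eq:finite} over all the possible choices, and average over the folds. Since $b^2=o(N^{-1/2})$, we obtain
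\[
c\widetilde e^{\,2}-O_P(N^{-1/2})\le T\le C\widetilde e^{\,2}+O_P(N^{-1/2}).
\]
Consequently,
\begin{equation}\label{eq:T}
\widetilde e\le C\sqrt{T_+}+O_P(N^{-1/4}),\qquad \sqrt{T_+}\le C\widetilde e+O_P(N^{-1/4}).
\end{equation}
The second inequality, Lemma~\ref{lem:exp}(a) and $B_N=o(N^{-1/4})$ give the bound on $B_N\sqrt{T_+}$.

Let $z_\alpha:=\Phi^{-1}(1-\alpha/2)$. By parts (b) and (c) of Lemma~\ref{lem:exp} and $N^{-1/2}\le b$,
\[
|\check\theta-\theta_0|-\frac{z_\alpha\widehat\sigma}{\sqrt N}\le|\En_N\varphi|-\frac{z_\alpha\sigma}{\sqrt N}+O_P(1)\,b(\widetilde e+N^{-1/2}).
\]
By the first inequality in \eqref{eq:T}, the last term is at most $o_P(1)B_N\sqrt{T_+}+o_P(N^{-1/2})$. Outside an event of vanishing probability, non-coverage thus requires $\sqrt N|\En_N\varphi|>z_\alpha\sigma-o_P(1)$. By the central limit theorem, the probability of this event tends to $\alpha$.
\end{proof}

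\begin{proof}[Proof of Remark~\ref{rem:one}]
Step 1 of Appendix~\ref{app:lower} also applies when $d=1$. Put $H(z):=\eta(z-p^\circ)/\{p^\circ(1-p^\circ)\}$. For $\xi=\pm1$, consider the conditional laws
\[
\mathsf K[p^\circ+\xi\eta,\ 0,\ \eta b(H-\xi)].
\]
We have $\pi_{p^\circ+\xi\eta}=\pi_{p^\circ}(1+\xi H)$ and $\sum_{\xi=\pm1}(1+\xi H)(H-\xi)=0$, so their average is the conditional law under $P^\circ$.

Assign independent uniform signs to $M$ cells, as in Step 4. For small $\eta$, every resulting law lies in $\cN$ and has estimand at least $\theta^\circ+cb$. The mixture distribution of the sample is within $N^2/M$ of its distribution under $P^\circ$ in total variation. The argument for Theorem~\ref{thm:lower}(iii) now applies with $P^0=P^\circ$.
\end{proof}

\end{document}
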